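# Time-Invariant Structural Results for Causal Coding-Decoding of Stationary Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal encoder with feedback describes a Markov source to a causal decoder over a memoryless channel. Gorantla and Coleman showed that an optimal finite-horizon policy can be based on the posterior belief, provided that a dynamic program attains its infima and has measurable value functions. Their policy varies with time. We assume instead that the channel is continuous in total variation, the input cost has compact sublevel sets, the decision alphabet is compact, and the distortion is nonnegative and lower semicontinuous in the decisions. Our main result is that, for bounded distortion and every stationary Markov source on a standard Borel alphabet, one deterministic pair of belief-based maps, used at all times, attains the optimal long-run average cost. No ergodicity, recurrence or continuity of the source is needed. We also show that the finite-horizon optimum is attained for every Markov source. When closed balls of the input alphabet are compact, the continuity condition on the channel is necessary for both results. Applications include a time-invariant recursion that attains Shannon's distortion limit, and stationary autoregressive sources with squared error.

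## I. Introduction

Many sensing, communication and control systems run in closed loop with no scheduled end. Their designers want a rule that is optimal in the long run and does not change from step to step. Two traditions each supply part of what is wanted.

**Information theory** reaches long-run limits with block codes:

- (a) the assumptions on the source are weak, often only stationarity;
- (b) the block length grows without bound;
- (c) both terminals consult a time counter.

**Control theory** reaches them with an average-cost optimality equation:

- (a) the source is usually required to forget its initial condition;
- (b) decisions are a fixed function of a state;
- (c) no time counter is used.

We obtain the conclusion of the second tradition under the hypothesis of the first, for the causal coding-decoding problem of Gorantla and Coleman [1]. There a Markov source $W_i$ is encoded into a channel input $X_i$, the output $Y_i$ is fed back, and the decoder makes a decision $Z_i$. Step $i$ costs $\rho(W_i,Z_{i-1},Z_i)+\eta(X_i)$. The main structural theorem of [1], Theorem IV.3, gives an optimal finite-horizon policy of the form

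$$x_{i+1}=\bar e_{i+1}(w_{i+1},z_{i-1},b_{i|i}),\qquad z_i=\bar d_i(z_{i-1},b_{i|i}),\tag{1}$$

where $b_{i|i}$ is the law of $W_i$ given $Y^i$. It assumes that the infima of the dynamic program are attained and that its value functions are universally measurable. We replace these assumptions by explicit conditions on the channel and the costs. For stationary sources and bounded distortion, we then remove the time index from the maps in (1) under the average-cost criterion.

### A. Example: A Source Known in Advance

Let $(U_i)$ be a stationary ergodic process on a finite alphabet, known in advance to the encoder. Then $W_i=(U_i,U_{i+1},\dots)$ is a stationary Markov source. Over a discrete memoryless channel of capacity $C$, block codes approach the distortion-rate value $D(C)$.

For channel coding, posterior matching [20] replaces block codes by a fixed recursion on the posterior. Can a fixed recursion also attain $D(C)$ exactly? The chain $W$ moves deterministically, so the usual coupling arguments for the optimality equation do not apply. Our main theorem shows that the answer is yes.

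### B. Related Work

Finite-horizon structural results go back to Witsenhausen [2] and Walrand and Varaiya [3]. They were extended to general alphabets in [1], [4].

For the average cost, Borkar, Mitter and Tatikonda [5] obtained stationary policies within a class of nearest-neighbor quantizers, under conditions on the dynamics. Linder and Yüksel [6] showed that a time-varying belief-based policy is optimal for stationary sources in their model. They obtained time-invariant policies using shared randomness and convex codecells, and left the deterministic time-invariant case open. Wood, Linder and Yüksel [7] settled it for irreducible aperiodic finite sources, including noisy channels with feedback. Ghomi, Linder and Yüksel [8] treated linear vector sources over a noiseless channel. Related formulations appear in [9]–[11].

Theorem IV.5 answers the question of [6] for bounded distortion and all stationary Markov sources, with general channel alphabets and no restriction on the encoders. The result of [7] allows any initial law. We match that feature for the sources of Section V, which include those of [7], but not in general.

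Existence theorems for stochastic teams under continuity conditions on the channels are given in [12], [13]. Our finite-horizon argument combines known tools:

- a discrete-time Ray–Knight compactification;
- weak continuity of the filter when the channel is continuous in total variation [14];
- the view of deterministic encoders as extreme points [5], [15].

Our vanishing-discount limit follows Schäl [16].

Two constructions carry the main theorem. The first bounds relative values without coupling two copies of the source; it resembles the confirmation phase of Yamamoto and Itoh [17]. The second stores a clock in the belief, in the spirit of signaling through small perturbations of actions [18]. It pieces together increasingly good policies, as in [6], and uses the fact that beliefs average to the invariant law, as in Markovian persuasion [19].

### C. Paper Outline and Main Results

**Sections II and III** give the notation, the model and assumptions (A1)–(A3).

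**Section IV** states the structural results:

- under (A1)–(A3), the finite-horizon optimum is attained by a belief-based policy for every Markov source;
- if also the source is stationary and the distortion bounded, a time-invariant such policy is average-optimal;
- if closed balls of the input alphabet are compact, both statements fail for every channel that violates (A1).

**Section V** treats sources of Doeblin type. With bounded distortion, one time-invariant policy is within a constant of optimal for all horizons and initial laws.

**Section VI** treats all remaining stationary sources, with bounded distortion or squared error.

**Section VII** gives examples and **Section VIII** concludes. Most lemmas are proved in the appendices.

## II. Definitions and Notations

**Probabilistic notation**

- We write $u^j=(u_1,\dots,u_j)$. The space $\mathcal P(\mathsf V)$ of probability measures on $\mathsf V$ carries the weak topology.
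- The total variation distance is $\|P-P'\|=\sup_G|P(G)-P'(G)|$.
- For finite measures, $a|_D$ is the restriction of $a$ to $D$, and $a\wedge b$ is the largest measure below both $a$ and $b$.
- $\operatorname{cone}\mathcal G$ and $\operatorname{span}\mathcal G$ denote the finite nonnegative and the finite real combinations of a set $\mathcal G$ of measures.

**Markov chain notation**

- For a kernel $Q$, put $aQ=\int Q(\cdot|w)\,a(dw)$. A law $\mu$ is *invariant* if $\mu Q=\mu$.
- A set $D$ is *absorbing* if $Q(D|w)=1$ for all $w\in D$. The kernel is *Feller* if it is weakly continuous.

**Analytic notation**

- We abbreviate lower semicontinuous as lsc. The lower limit of functions on a metric space is
$$(\operatorname{li}F_k)(s)=\inf\{\liminf_kF_k(s_k):s_k\to s\}.$$
It is lsc. For an increasing sequence of lsc functions it equals the pointwise limit.
- *Selection theorem* [21, Cor. 1]. Let $\mathsf U$ be standard Borel and $\mathsf V$ Polish. Let a Borel subset of $\mathsf U\times\mathsf V$ have nonempty compact sections. A Borel function on this set that is lsc on each section is minimized, section by section, by a Borel map $\mathsf U\to\mathsf V$.

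## III. Problem Setup

The alphabets $\mathsf W,\mathsf Y$ are standard Borel, and $\mathsf X,\mathsf Z$ are Polish.

**The input process.** We have $W_1\sim\nu$. Given everything up to time $i$, the symbol $W_{i+1}$ has law $Q(\cdot|W_i)$, where $Q$ is any Borel kernel. The source is *stationary* if $\nu$ is invariant, and we then write $\mu$ for $\nu$.

**The causal encoder.** The input $X_i$ is a Borel function of $W^i$, $Y^{i-1}$ and an independent private random seed.

**The memoryless channel.** Given the whole source, the seed and $Y^{i-1}$, the output $Y_i$ has law $P_{X_i}$, where $(P_x)$ is a Borel kernel. The channel is *nontrivial* if $P_{x_0}\ne P_{x_1}$ for two inputs $x_0,x_1$, which we then fix.

**The causal decoder.** The decision $Z_i$ is a Borel function of $Y^i$, and $Z_0=z_0$ is given.

**Additive cost function.** For a policy $\pi$ and an initial state $s=(z_0,\nu)$, put

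$$c_i=\rho(W_i,Z_{i-1},Z_i)+\eta(X_i),\quad J_n(\pi,s)=\mathbb E\sum_{i=1}^nc_i,\quad V_n(s)=\inf_\pi J_n(\pi,s).\tag{2}$$

The weight $\alpha$ of [1] is absorbed in $\eta$. We use three assumptions.

- **(A1)** The map $x\mapsto P_x$ is continuous in total variation.
- **(A2)** $\mathsf Z$ is compact, and $\rho:\mathsf W\times\mathsf Z^2\to[0,\infty]$ is Borel and is lsc in its last two arguments.
- **(A3)** $\eta:\mathsf X\to[0,\infty)$ has compact sublevel sets.

Assumption (A1) holds for every finite input alphabet, and for every additive noise on $\mathbb R^d$ with a density. It implies that $\lambda=\sum_{j\ge1}2^{-j}P_{x^{(j)}}$, for a dense sequence $(x^{(j)})$, dominates every $P_x$. We fix a finite, jointly Borel density $p(y|x)$ with respect to $\lambda$.

**Belief update.** Let $B_{i|j}$ be the law of $W_i$ given $Y^j$. Let $S_i=(Z_i,B_{i+1|i})$, so that $S_0=s$. For $\gamma\in\mathcal P(\mathsf W\times\mathsf X)$, define
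$$\gamma_y(D)=\int_{D\times\mathsf X}p(y|x)\,\gamma(dw,dx).$$
If $\Gamma_i$ is the law of $(W_i,X_i)$ given $Y^{i-1}$, then $Y_i$ has conditional density $y\mapsto(\Gamma_i)_y(\mathsf W)$, and

$$B_{i|i}=\frac{(\Gamma_i)_{Y_i}}{(\Gamma_i)_{Y_i}(\mathsf W)},\qquad B_{i+1|i}=B_{i|i}Q.\tag{3}$$

On the null event where the denominator is $0$ or $\infty$, put $B_{i|i}=B_{i|i-1}$.

**Definition III.1.** A policy is *structured* if, for Borel maps $\bar e_i,\bar d_i$,

$$X_i=\bar e_i(W_i,Z_{i-1},B_{i|i-1}),\qquad Z_i=\bar d_i(Z_{i-1},B_{i|i}).\tag{4}$$

It is *time-invariant* if the maps do not depend on $i$.

A structured policy uses no randomization, and both terminals can run the recursion (3). It has the form (1), because $S_i$ is a function of $(Z_{i-1},B_{i|i})$.

For a stationary source and bounded $\rho$, restarting after $n$ steps gives $V_{n+l}\le V_n+V_l+\sup\rho$. If $\rho$ ignores $z_{i-1}$, the same holds without boundedness and without the last term. In either case the limit

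$$g=\lim_nV_n(z_0,\mu)/n\tag{5}$$

exists. A policy is *average-optimal* if $J_n/n\to g$. No policy has $\liminf J_n/n<g$.

## IV. Main Structural Results

Assume (A1)–(A3). We first arrange for the source to be continuous.

**Lemma IV.1.** *$\mathsf W$ is Borel isomorphic to a dense Borel subset of a compact metric space, to which $Q$ extends as a Feller kernel and $\rho$ extends as a jointly lsc function with the same supremum. Any given finite Borel partition of $\mathsf W$ can be made to extend to a partition into clopen sets.*

The proof is in Appendix A. A source started in $\mathsf W$ stays there, so we may work on the extension and restrict the resulting maps. We do so in this section and the next, keeping the name $\mathsf W$.

Let $\mathcal F$ be the set of lsc functions $F:\mathsf Z\times\mathcal P(\mathsf W)\to[0,\infty]$ that are concave in the measure. Extend them to finite measures by $F(z,tb)=tF(z,b)$ and $F(z,0)=0$. Define

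$$\begin{aligned}
I_F(z,\gamma)&=\int\eta\,d\gamma+\int F(z,\gamma_y)\,\lambda(dy),\\
\mathcal EF(z,a)&=\inf\{I_F(z,\gamma):\gamma\text{ has $\mathsf W$-marginal }a\},\\
\mathcal DF(z,b)&=\inf_{z'}\Big\{\int\rho(w,z,z')\,b(dw)+F(z',bQ)\Big\},
\end{aligned}\tag{6}$$

and $\mathcal T=\mathcal E\mathcal D$.

**Lemma IV.2.** *Let $F,F_1,F_2,\ldots\in\mathcal F$.*

*(a) $\mathcal EF$ and $\mathcal DF$ lie in $\mathcal F$. There is a Borel map $\bar e$ such that the law of $(W,\bar e(W,z,a))$, with $W\sim a$, attains $\mathcal EF(z,a)$. There is a Borel map $\bar d$ such that $\bar d(z,b)$ attains $\mathcal DF(z,b)$.*

*(b) $\operatorname{li}F_k\in\mathcal F$ and $\operatorname{li}\mathcal TF_k\ge\mathcal T(\operatorname{li}F_k)$.*

The proof is in Appendix B. Call $(\bar e,\bar d)$ *greedy for $F$* if $\bar d$ attains $\mathcal DF$ and $\bar e$ attains $\mathcal E(\mathcal DF)$.

**Lemma IV.3.** *(a) For $F\in\mathcal F$ and any policy,*

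$$\mathbb E[\eta(X_i)+F(Z_{i-1},B_{i|i})\mid Y^{i-1}]=I_F(Z_{i-1},\Gamma_i),\tag{7}$$
$$\mathbb E[\rho(W_i,Z_{i-1},Z_i)+F(S_i)\mid Y^i]\ge\mathcal DF(Z_{i-1},B_{i|i}),\tag{8}$$
$$\mathbb E[c_i+F(S_i)\mid Y^{i-1}]\ge\mathcal TF(S_{i-1}).\tag{9}$$

*A greedy decoder at step $i$ gives equality in (8), and a greedy pair gives equality in (9).*

*(b) For $0<\beta<1$, the discounted value $V^\beta=\inf_\pi\mathbb E\sum_i\beta^{i-1}c_i$ lies in $\mathcal F$ and satisfies $V^\beta=\mathcal T(\beta V^\beta)$. Every policy satisfies*
$$\mathbb E\Big[\sum_{j>i}\beta^{j-i-1}c_j\,\Big|\,Y^i\Big]\ge V^\beta(S_i),$$
*with equality for the time-invariant policy greedy for $\beta V^\beta$.*

*Proof.* Equations (7) and (8) follow from (3) and (6). Together they give (9).

For (b), let $G_0=0$ and $G_{n+1}=\mathcal T(\beta G_n)$. This sequence increases to some $G\in\mathcal F$. Lemma IV.2(b) gives $G\ge\mathcal T(\beta G)$, and monotonicity gives the reverse inequality. Iterating (9) shows that the conditional discounted cost of any policy is at least $G_n(S_i)$ for every $n$. Iterating the equality in (9) shows that for the greedy policy it is at most $G(S_i)$. Hence $G=V^\beta$. ∎

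**Theorem IV.4 (finite horizon).** *Assume (A1)–(A3). For every Borel kernel $Q$ and every $n$, one structured policy attains $V_n(s)$ for all $s$.*

*Proof.* By (9), every policy costs at least $(\mathcal T^n0)(s)$. Equality holds if step $i$ is greedy for $\mathcal T^{n-i}0$. ∎

We can now state the main theorem.

**Theorem IV.5 (time invariance).** *Assume (A1)–(A3) and let $\rho$ be bounded. For every Borel kernel $Q$, every invariant initial law $\mu$ and every $z_0$, there are Borel maps $\bar e,\bar d$ such that the policy*
$$X_i=\bar e(W_i,Z_{i-1},B_{i|i-1}),\qquad Z_i=\bar d(Z_{i-1},B_{i|i})$$
*is average-optimal.*

*Proof.* Suppose the channel is nontrivial. If $\mu$ is rich in the sense of Definition VI.1, apply Theorem VI.6. Otherwise Lemma VI.2 gives an absorbing set of full measure on which Theorem V.3 applies.

If the channel is trivial, all beliefs equal $\mu$, and the encoder should send a minimizer of $\eta$. The decoder faces a one-point source with the bounded lsc distortion $\int\rho(w,z,z')\,\mu(dw)$. For that source the channel is irrelevant, so Theorem V.3 with a cost-free noiseless binary channel supplies $\bar d$. ∎

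The condition on the channel cannot be weakened.

**Theorem IV.6 (converse).** *Suppose that closed balls in $\mathsf X$ are compact and (A1) fails. Take i.i.d. fair bits as the source, with $\mathsf Z=\{0,1\}$ and Hamming distortion. There is a continuous $\eta$ satisfying (A3) for which no policy attains $V_n$ for any $n\ge1$, and no time-invariant structured policy is average-optimal.*

*Proof.* Let $x^\circ$ be a point of discontinuity. Let $\omega(t)$ be the supremum of $\|P_x-P_{x'}\|$ over $x,x'$ within distance $t$ of $x^\circ$. Then $\omega_0=\lim_{t\downarrow0}\omega(t)>0$. Put $\phi(0)=0$ and
$$\phi(t)=t+\frac1t\int_t^{2t}(\omega(u)-\omega_0)\,du .$$
This function is continuous, and $\phi(t)\ge t+\omega(t)-\omega_0$ for $t>0$. Take $\eta(x)=\phi(\operatorname{dist}(x,x^\circ))$.

If the two bit values are sent as $x$ and $x'$, the least expected cost of one step is
$$c(x,x')=\tfrac12\big(1-\|P_x-P_{x'}\|+\eta(x)+\eta(x')\big).$$
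Let $t$ be the larger of the two distances to $x^\circ$. If $t>0$, then $\|P_x-P_{x'}\|\le\omega(t)<\omega_0+\eta(x)+\eta(x')$. If $t=0$, then $c(x,x')=1/2$. So $c(x,x')>(1-\omega_0)/2$ for every pair, while suitable pairs tending to $x^\circ$ approach this bound.

Conditioning on the seed and the past shows that every step of every policy has expected cost above the bound. Thus $V_n=n(1-\omega_0)/2$ is not attained. Finally, $B_{i|i-1}$ is always uniform. A time-invariant structured policy therefore uses at most two pairs, and its average cost stays bounded away from $g$. ∎

## V. Sources of Doeblin Type

In this section (A1)–(A3) hold, $\rho$ is bounded and the channel is nontrivial. Put $\bar c=\sup\rho+\max\{\eta(x_0),\eta(x_1)\}$.

**Definition V.1.** $Q$ is of *Doeblin type* if there are a partition of $\mathsf W$ into nonempty Borel sets $C_1,\dots,C_r$, a permutation $\sigma$ and an integer $m\ge1$ such that, for all $j$ and all $w,w'\in C_j$,

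$$Q(C_{\sigma(j)}|w)=1,\qquad\|Q^m(\cdot|w)-Q^m(\cdot|w')\|\le\tfrac14 .\tag{10}$$

This includes all uniformly ergodic chains and all finite chains without transient states. In Lemma IV.1 we make the classes clopen. The first condition in (10) then extends by continuity, and the second because total variation is weakly lsc.

Different classes may have different long-run costs, so we normalize class by class. Define
$$v_j=\min\{V^\beta(z,a):z\in\mathsf Z,\ a(C_j)=1\},\qquad h_\beta(z,a)=V^\beta(z,a)-\sum_jv_j\,a(C_j),$$
and let $\theta_\beta$ equal $v_j-\beta v_{\sigma(j)}$ on $C_j$.

Concavity gives $h_\beta\ge0$, so $h_\beta\in\mathcal F$. The discounted Bellman equation gives $v_j\ge\beta v_{\sigma(j)}$. These $r$ differences sum to $(1-\beta)\sum_jv_j\le r\bar c$. Hence $0\le\theta_\beta\le r\bar c$, and

$$\mathcal T(\beta h_\beta)(z,a)=h_\beta(z,a)+\int\theta_\beta\,da.\tag{11}$$

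Write $\tilde c_i=\beta^{i-1}(c_i-\theta_\beta(W_i))$ and $H_\beta=\sup h_\beta<\infty$. Since $\sum_i\beta^{i-1}\theta_\beta(W_i)=v_j$ when $W_1\in C_j$, we have $h_\beta=\min_\pi\mathbb E\sum_i\tilde c_i$.

Take a policy of finite discounted cost and a possibly infinite stopping time $\tau$ of the outputs. Summing (9) and (11) up to $\tau\wedge n$ and letting $n\to\infty$ gives

$$h_\beta(s)\le\mathbb E\sum_{i\le\tau}\tilde c_i+H_\beta\,\mathbb P(\tau<\infty).\tag{12}$$

**Lemma V.2.** *There is $H<\infty$ such that $H_\beta\le H$ whenever $1/2\le\beta^m<1$.*

The proof is in Appendix C. The decoder acts as if the system had started in a most favorable state. The encoder uses rejection sampling to make this fiction valid with a probability bounded away from zero. Otherwise it signals a rejection, which a sequential test detects in bounded expected time.

**Theorem V.3.** *Assume (A1)–(A3), bounded $\rho$, a nontrivial channel and a kernel of Doeblin type. There is a time-invariant structured policy $\bar\pi$ such that*
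$$J_n(\bar\pi,s)\le V_n(s)+2H\quad\text{for all $n$ and all }s=(z_0,\nu).$$

*Proof.* Choose $\beta_k\uparrow1$ so that $\theta_{\beta_k}$ converges on each class, with limit $\theta$. Put $h=\operatorname{li}h_{\beta_k}$. Then $0\le h\le H$. Lemma IV.2(b) and (11) give $h\in\mathcal F$ and
$$\mathcal Th(z,a)\le h(z,a)+\int\theta\,da.$$
If $\bar\pi$ is greedy for $h$, summing the equality in (9) gives
$$J_n(\bar\pi,s)\le\sum_{i\le n}\mathbb E\theta(W_i)+H.$$
For any policy with finite $J_n$, apply (12) with $\tau=n$ and let $k\to\infty$. This gives $J_n(\pi,s)\ge\sum_{i\le n}\mathbb E\theta(W_i)-H$. The sum does not depend on the policy. ∎

## VI. Rich Sources

We now show that every other stationary source has enough degrees of freedom for its belief to carry a clock. We work on the original alphabet $\mathsf W$.

**Definition VI.1.** For a finite measure $a$, let
$$\operatorname{rk}_m(a)=\dim\operatorname{span}\{(a|_D)Q^m:D\text{ Borel}\}.$$
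Call $a$ *rich* if $\operatorname{rk}_m(a)=\infty$ for every $m\ge0$.

We use three elementary properties.

- The rank is nonincreasing in $m$ and subadditive in $a$. So a finite sum of non-rich measures is non-rich.
- If $a\ll b$, then $\operatorname{rk}_m(a)\le\operatorname{rk}_m(b)$. Indeed, densities can be approximated by simple functions, and finite-dimensional spaces are closed.
- Since $(a|_D)Q\ll aQ$, the same argument gives $\operatorname{rk}_{m+1}(a)\le\operatorname{rk}_m(aQ)$. So $aQ$ is rich whenever $a$ is.

**Lemma VI.2.** *If an invariant law $\mu$ is not rich, then $Q$ is of Doeblin type on an absorbing Borel set of $\mu$-measure one.*

The proof is in Appendix D. For the rest of this section, assume (A1), (A3), a nontrivial channel, a rich invariant initial law $\mu$, and one of the following.

- **(B1)** (A2) holds and $\rho$ is bounded.
- **(B2)** $\mathsf W=\mathsf Z=\mathbb R^d$, $\rho(w,z,z')=|w-z'|^2$, and $\int|w|^2\,d\mu<\infty$.

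### A. Discounted Problems with Finitely Many Inputs

**Lemma VI.3.** *For $k\ge1$ there are finite sets $\mathsf X_k\ni x_0,x_1$, increasing compact sets $\mathsf Z_k\ni z_0$, discounts $\beta_k<1$, and nonnegative $\mu$-integrable Borel functions $\ell_k,\Psi_k$ with the following properties.*

*In the problem restricted to $\mathsf X_k$ and $\mathsf Z_k$, let $F_k$ be the $\beta_k$-discounted value, let $U_k=\mathcal D(\beta_kF_k)$, and let $(\bar e^k,\bar d^k)$ be greedy for $\beta_kF_k$. Then*

$$F_k(z,a)\le\int\ell_k\,da,\qquad(1-\beta_k)\int\ell_k\,d\mu\le g+\frac1k,\qquad U_k(z,b)\le\int\Psi_k\,db.\tag{13}$$

*Moreover, if $f:\mathsf W\to\mathsf X_k$ is Borel and $\gamma$ is the law of $(W,f(W))$ with $W\sim a$, then*

$$I_{U_k}(z,\gamma)\le F_k(z,a)+\int_{\{f\ne\bar e^k(\cdot,z,a)\}}\Psi_k\,da.\tag{14}$$

The proof is in Appendix E. Fix a nondecreasing sequence of positive integers $k(t)\to\infty$ that grows so slowly that

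$$\sum_{k\le k(n)}\int\Psi_k\,d\mu=o(n).\tag{15}$$

### B. A Clock Carried by the Belief

An erasure leaves no trace in the belief, so the clock counts only informative outputs. Let
$$N_k=\{y:p(y|x)\text{ is the same for all }x\in\mathsf X_k\}.$$
The probability $\epsilon_k=P_x(N_k)$ is the same for all $x\in\mathsf X_k$. It is less than $1$ because $P_{x_0}\ne P_{x_1}$. Define
$$T_0=0,\qquad K_i=k(T_i),\qquad T_{i+1}=T_i+1\{Y_{i+1}\notin N_{K_i}\}.$$
Given Borel maps $e^{[t]}$ with values in $\mathsf X_{k(t)}$, consider the policy

$$X_{i+1}=e^{[T_i]}(W_{i+1},S_i),\qquad Z_i=\bar d^{K_i}(Z_{i-1},B_{i|i}).\tag{16}$$

Given the whole source and $Y^i$, the clock advances with probability $1-\epsilon_{K_i}$. Thus $(T_i)$ is independent of the source and tends to infinity almost surely. In particular, for $\varphi\ge0$ and any event $A$ determined by $T_0,\dots,T_i$,

$$\mathbb E\Big[1_A\int\varphi\,dB_{i|i}\Big]=\mathbb E\Big[1_A\int\varphi\,dB_{i+1|i}\Big]=\mathbb P(A)\int\varphi\,d\mu,\tag{17}$$

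where $B_{0|0}=\mu$. The clock will be written on the following sets.

**Lemma VI.4.** *Let $\mathcal G$ be a nonempty countable set of rich measures, each at most $\mu$, and let $\delta>0$. There are disjoint Borel sets $D_1,D_2,\dots$ with $\sum_j\mu(D_j)\le\delta$ and the following property. For every nonzero $a\in\operatorname{cone}\mathcal G$ and every $m$, the measures $(a|_{D_j})Q^m$, $j\ge1$, span an infinite-dimensional space.*

The proof is in Appendix F.

**Lemma VI.5.** *The maps $e^{[t]}$ can be chosen so that the policy (16) has two properties.*

*(a) The numbers*
$$\varepsilon_i=\mathbb E\big[\Psi_{K_i}(W_{i+1})\,1\{X_{i+1}\ne\bar e^{K_i}(W_{i+1},S_i)\}\big]$$
*satisfy $\sum_{i\ge0}\varepsilon_i\le2$.*

*(b) There is a Borel function $\operatorname{clk}$ on $\mathcal P(\mathsf W)$ such that, almost surely, $\operatorname{clk}(B_{i|i})=\operatorname{clk}(B_{i+1|i})=T_i$ for all $i$.*

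*Proof.* Along with the maps we construct increasing countable sets $\mathcal G_t$ of rich measures below $\mu$, each closed under $a\mapsto aQ$. Put $\mathsf L_t=\operatorname{span}\mathcal G_t$ and $\mathsf L_{-1}=\{0\}$. We maintain the following almost sure property:

$$T_i=t\ \Longrightarrow\ B_{i|i}Q^m\in(\operatorname{cone}\mathcal G_t)\setminus\mathsf L_{t-1}\quad\text{for all }m\ge0.\tag{18}$$

An output that does not advance the clock gives $B_{i+1|i+1}=B_{i|i}Q$. Hence (18) holds for $t=0$ with $\mathcal G_0=\{\mu\}$. For later $t$ it need only be checked when the clock first reaches $t$.

Suppose that $e^{[0]},\dots,e^{[t-1]}$ and $\mathcal G_t$ have been constructed, and write $k=k(t)$.

*Step 1: reduce to finitely many encoders.* The measure $O_t=\sum_i\mathbb P(T_i=t,S_i\in\cdot)$ has mass $1/(1-\epsilon_k)$. It does not depend on $e^{[t]}$ or on later maps, because neither the probability nor the effect of an output in $N_k$ does. Write $s=(z,a)$. By (17), the measure
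$$M(dw,ds)=\Psi_k(w)\,a(dw)\,O_t(ds)$$
is finite, with $\mathsf W$-marginal $\Psi_k\mu/(1-\epsilon_k)$.

Approximate the finitely many level sets of $\bar e^k$ by finite unions of rectangles. This gives a Borel map $f(w,s)\in\mathsf X_k$ with $M(f\ne\bar e^k)\le2^{-t-1}$ that has only finitely many distinct sections $f(\cdot,s)$.

*Step 2: insert random labels.* Apply Lemma VI.4 to $\mathcal G_t$, with $\delta$ so small that $M(w\in\bigcup_jD_j)\le2^{-t-1}$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\mathsf X_k$. Put $e^\xi(w,s)=\xi_j$ for $w\in D_j$, and $e^\xi=f$ elsewhere.

Fix $s=(z,a)$ with $a\in\operatorname{cone}\mathcal G_t$, an output $y\notin N_k$, and $m\ge0$. The unnormalized posterior, propagated $m$ steps, is

$$\big(p(y|e^\xi(\cdot,s))\,a\big)Q^m=v+\sum_jp(y|\xi_j)\,(a|_{D_j})Q^m,\tag{19}$$

where the measure $v$ does not depend on $\xi$.

Let $\mathsf L$ be a finite-dimensional space of signed measures and let $l\ge1$. By Lemma VI.4, some $l$ of the measures $(a|_{D_j})Q^m$ are linearly independent modulo $\mathsf L$. Given all the other labels, at most one vector of their $l$ coefficients puts (19) in $\mathsf L$. Since $y\notin N_k$, each coefficient takes any given value with probability at most $1-1/|\mathsf X_k|$. So (19) lies in $\mathsf L$ with probability at most $(1-1/|\mathsf X_k|)^l$ for every $l$, hence with probability zero.

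The space $\mathsf L_t$ is a countable union of such spaces, so (19) is almost surely outside $\mathsf L_t$. The nonnegative measures in $\mathsf L_t$ form a $\sigma$-compact, hence Borel, set. By Fubini's theorem, almost every $\xi$ has the following property.

(i) For $O_t\otimes\lambda$-almost every $(s,y)$ with $y\notin N_k$, the measure (19) is outside $\mathsf L_t$ for all $m$.

Next, for each $a\in\mathcal G_t$ and each $m$, pick infinitely many indices $j$ whose measures $(a|_{D_j})Q^m$ are independent. Almost surely every label occurs infinitely often among these indices. So almost every $\xi$ also has the following property.

(ii) The restriction of $a$ to $\bigcup_{j:\xi_j=x}D_j$ is rich, for all $a\in\mathcal G_t$ and $x\in\mathsf X_k$.

*Step 3: fix the labels.* Choose one $\xi$ satisfying (i) and (ii), and put $e^{[t]}=e^\xi$. Form $\mathcal G_{t+1}$ by adding to $\mathcal G_t$ the measures
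$$\big(a|_{\{e^{[t]}(\cdot,s)=x\}}\big)Q^m,\qquad a\in\mathcal G_t,\ x\in\mathsf X_k,\ m\ge0,\ s\text{ arbitrary}.$$
There are countably many of them by Step 1. They are rich by (ii), and they lie below $\mu$ by invariance.

When the clock advances from $t$, the new posterior is a nonnegative combination of these measures. At that step the pair (state, output) has a law absolutely continuous with respect to $O_t\otimes\lambda$, and the output is outside $N_k$. Thus (i) gives (18) for $t+1$.

This completes the induction. At level $t$ we have $M(e^{[t]}\ne\bar e^k)\le2^{-t}$, and summing over $t$ proves (a). For (b), let $\operatorname{clk}(b)$ be the least $t$ with $b\in\mathsf L_t$, or $0$ if there is none, and use (18) with $m=0,1$. ∎

**Theorem VI.6.** *Assume (A1), (A3), a nontrivial channel, a rich invariant initial law, and (B1) or (B2). Then a time-invariant structured policy is average-optimal.*

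*Proof.* Extend each $\bar d^k$ by a constant for $z\notin\mathsf Z_k$, and define
$$\bar e(w,z,a)=e^{[\operatorname{clk}(a)]}(w,z,a),\qquad\bar d(z,b)=\bar d^{\,k(\operatorname{clk}(b))}(z,b).$$
By Lemma VI.5(b) and induction on $i$, this time-invariant policy almost surely generates the same trajectory as (16). It remains to bound the cost of (16).

Put $f_i=\mathbb EF_{K_i}(S_i)$. All expectations below are finite by (13), (17) and $K_i\le k(i)$. From (7) and (14),
$$\mathbb E\big[\eta(X_{i+1})+U_{K_i}(Z_i,B_{i+1|i+1})\big]\le f_i+\varepsilon_i .$$
From the equality in (8),
$$\mathbb E\big[\rho(W_{i+1},Z_i,Z_{i+1})+\beta_{K_{i+1}}F_{K_{i+1}}(S_{i+1})\big]=\mathbb E\,U_{K_{i+1}}(Z_i,B_{i+1|i+1}).$$
By (13) and (17), replacing $U_{K_i}$ with $U_{K_{i+1}}$ raises the expectation by at most
$$\varepsilon_i'=\sum_k\mathbb P(K_i<K_{i+1}=k)\int\Psi_k\,d\mu .$$
The same two equations give
$$\mathbb E\big[(1-\beta_{K_{i+1}})F_{K_{i+1}}(S_{i+1})\big]\le g+\mathbb E[1/K_{i+1}].$$
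Combining these bounds,
$$\mathbb Ec_{i+1}\le g+f_i-f_{i+1}+\mathbb E[1/K_{i+1}]+\varepsilon_i+\varepsilon_i'.$$
Each value of $k$ is entered at most once. Therefore
$$J_n\le ng+f_0+2+\sum_{i=1}^n\mathbb E[1/K_i]+\sum_{k\le k(n)}\int\Psi_k\,d\mu=ng+o(n),$$
by (15) and because $K_i\to\infty$ almost surely. Since $J_n\ge V_n$, we obtain $J_n/n\to g$. ∎

## VII. Examples

### A. Shannon's Limit by a Fixed Recursion

Return to Section I-A. Take $C>0$, $\eta=0$, a finite $\mathsf Z$, and a finite nonnegative distortion depending on $(U_i,Z_i)$.

Every policy satisfies $I(U^n;Z^n)\le nC$, even with feedback, so $g\ge D(C)$. For stationary ergodic sources, the source-channel coding theorem [23, Ch. 9] gives block codes with distortion arbitrarily close to $D(C)$. Sending each block during the preceding block makes them causal for $W$. Thus $g=D(C)$, and Theorem IV.5 gives a deterministic time-invariant recursion whose expected average distortion converges to $D(C)$.

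### B. Autoregressive Sources with Squared Error

Let $W_{i+1}=AW_i+\zeta_i$ be stationary, where $A$ is invertible with spectral radius below one. Let the $\zeta_i$ be i.i.d., nonconstant and square integrable.

The support of $\mu$ is infinite, since it contains two distinct translates of its own image under $A$. So there are infinitely many disjoint bounded sets $D_j$ of positive measure. The measure $(\mu|_{D_j})Q^m$ is the image of $\mu|_{D_j}$ under $A^m$, convolved with a fixed probability law. Such a convolution is injective on compactly supported signed measures, because their Fourier transforms are entire and the transform of a probability law is nonzero near the origin. Hence $\mu$ is rich.

Theorem VI.6 therefore applies with squared error, for example over the Gaussian channel with $\eta(x)=\alpha x^2$, $\alpha>0$. The innovations need no density. If $A=1/2$ and $\zeta_i$ is uniform on $\{0,1/2\}$, then $\mu$ is Lebesgue measure on $[0,1]$, while the chain started at a point stays in a countable set. This source is not Harris recurrent.

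### C. A Message Point without Bounded Relative Values

Let $W_i=W$ be uniform on $[0,1]=\mathsf Z$, and use a cost-free noiseless binary channel. Let $\rho=1/\log_2(2/|w-z'|)$, with value $0$ at $w=z'$.

Bisection gives $g=0$. However, $Z_i$ takes at most $2^i$ values, so $|W-Z_i|\ge2^{-i-2}$ with probability at least $1/2$. Thus $V_n\ge\frac12\sum_{i\le n}(i+3)^{-1}\to\infty$.

A bounded solution of the average-cost optimality equation would make $V_n-ng$ bounded. So Theorem IV.5 covers problems in which no such solution exists.

### D. Weak Continuity Is Not Enough

Send one fair bit over the noiseless channel on $[0,1]$, with $\eta(x)=x$ and Hamming distortion. The inputs $0$ and $\epsilon$ give cost $\epsilon/2$, and no policy has cost zero.

Here all alphabets are compact, the costs and kernels are continuous, and the encoders form an equicontinuous family. Thus the conditions for attainment suggested in [1, Remark 1] are insufficient if continuity of the channel means weak continuity.

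## VIII. Discussion and Conclusion

Under (A1)–(A3) and bounded distortion, the belief and the last decision suffice for optimal long-run coding of any stationary Markov source. Neither randomization nor an external clock is needed. Either the source mixes uniformly within finitely many classes and dynamic programming applies, or its belief can store a clock at no long-run cost.

The results have three limitations. First, the policy of Section VI depends on $\mu$ and reads the belief exactly; we make no claim about its numerical robustness. Second, non-invariant initial laws are covered over the infinite horizon only for sources of Doeblin type. Third, the information gain cost of [1] takes negative values and lies outside (A2).

## Appendix A: Proof of Lemma IV.1

For $u\in\mathsf Z^2$, put
$$\rho_k(w,u)=\min_{u'}\{\min(\rho(w,u'),k)+k\operatorname{dist}(u,u')\}.$$
These functions are bounded, $k$-Lipschitz in $u$, and Borel in $w$ by the selection theorem. They increase to $\rho$.

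Start with the constant $1$, countably many indicators that separate points, the indicators of the given partition, and the functions $\rho_k(\cdot,u)$ for $u$ in a countable dense set. Let $\mathcal A$ be the smallest algebra over the rationals that contains these and is closed under $f\mapsto Qf$. It is countable and consists of bounded Borel functions.

The map $w\mapsto(f(w))_{f\in\mathcal A}$ is a Borel injection into a countable product of compact intervals. It is therefore a Borel isomorphism onto a Borel set. Let $\hat{\mathsf W}$ be the closure of that set. The functions in $\mathcal A$ extend continuously as coordinates, and they are dense in $C(\hat{\mathsf W})$ by the Stone–Weierstrass theorem.

If $w_n\in\mathsf W$ converges in $\hat{\mathsf W}$, then $Qf(w_n)$ converges for every $f\in\mathcal A$. So $Q(\cdot|w_n)$ converges weakly, and this defines the Feller extension. Each $\rho_k$ extends to a jointly continuous function by its Lipschitz bound, and the supremum of these extensions extends $\rho$. The indicators of the partition extend to continuous $\{0,1\}$-valued functions summing to one. ∎

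## Appendix B: Proof of Lemma IV.2

*Lower limits.* Write $F_*=\operatorname{li}F_k$. Let $z_k\to z$ and $\gamma^k\to\gamma$. By Skorokhod's theorem, realize these laws by pairs $(W^{(k)},X^{(k)})\to(W,X)$ almost surely. For $\varphi\in C(\mathsf W)$, (A1) gives
$$\int|\gamma^k_y(\varphi)-\gamma_y(\varphi)|\,\lambda(dy)\le\mathbb E\big\|\varphi(W^{(k)})p(\cdot|X^{(k)})-\varphi(W)p(\cdot|X)\big\|_{L^1(\lambda)}\to0.$$
Apply this to a countable dense set of $\varphi$ containing $1$. Every subsequence then has a further subsequence along which $\gamma_y^k\to\gamma_y$ weakly for $\lambda$-almost every $y$. Fatou's lemma and lower semicontinuity of $\eta$ give
$$\liminf_kI_{F_k}(z_k,\gamma^k)\ge I_{F_*}(z,\gamma).$$
By (A3), any family with bounded $\int\eta\,d\gamma$ is tight. Taking near-minimizers therefore gives $\operatorname{li}\mathcal EF_k\ge\mathcal EF_*$.

Similarly $\operatorname{li}\mathcal DF_k\ge\mathcal DF_*$, because $\mathsf Z$ is compact, $Q$ is Feller and $\rho$ is lsc. Monotonicity now gives the inequality in (b). Applied to constant sequences, the argument shows that $I_F$, $\mathcal EF$ and $\mathcal DF$ are lsc, and that finite infima are attained on nonempty compact sets.

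*Concavity.* $\mathcal DF$ is an infimum of concave functions. The function $I_F(z,\cdot)$ is concave because $\gamma\mapsto\gamma_y$ is linear. If $a=ta^1+(1-t)a^2$ with $0<t<1$, then $a\otimes q=t\,a^1\otimes q+(1-t)\,a^2\otimes q$ for every kernel $q$. Hence $\mathcal EF$ is concave.

For $F_*$, let also $a_k\to a$, realized by $W^{(k)}\to W$ almost surely. Put
$$a_k^j(D)=\mathbb E\Big[\frac{da^j}{da}(W)\,1\{W^{(k)}\in D\}\Big],\qquad j=1,2.$$
Then $a_k=ta_k^1+(1-t)a_k^2$ and $a_k^j\to a^j$. Concavity of the $F_k$ thus passes to $F_*$.

*Selection.* The selection theorem gives $\bar d$ directly. Where $\mathcal EF=\infty$, any constant encoder will do. On the Borel set where $\mathcal EF(s)<\infty$, use the theorem to choose, among the minimizers, a $\gamma^s$ that maximizes
$$\sum_j2^{-j}\Big(\int\varphi_j\,d\gamma\Big)^2.$$
Here the $\varphi_j$ are continuous, bounded by one, and separate measures, so this functional is continuous and strictly convex. Disintegrate $\gamma^s(dw,dx)=a(dw)\,q(dx|w,s)$ with $q$ jointly Borel [22, Prop. 7.27].

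Suppose that $q(\cdot|w,s)$ is not a point mass on a set of positive $a$-measure. Then some $G$ in a countable base of $\mathsf X$ has $0<q(G|w,s)<1$ on a set of positive measure. The kernels
$$\big(1\pm(1_G(x)-q(G|w,s))\big)\,q(dx|w,s)$$
give two distinct feasible laws with midpoint $\gamma^s$. By concavity both are minimizers. By strict convexity one of them has a larger value of the functional, a contradiction.

So let $\bar e(w,s)$ be the atom of $q(\cdot|w,s)$ where that law is a point mass, and a fixed input elsewhere. ∎

## Appendix C: Proof of Lemma V.2

We first record a rounding bound. Suppose the inputs of a deterministic policy are passed through a Borel map $\operatorname{rd}:\mathsf X\to\mathsf X$. Coupling the outputs step by step shows that the law of $(W^{n+1},Y^n)$ changes in total variation by at most

$$\sum_{i\le n}\mathbb E\|P_{X_i}-P_{\operatorname{rd}(X_i)}\|,\tag{20}$$

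where the expectation is under the original policy.

*Step 1: a reference system.* Fix $s=(z,a)$ and choose $j$ with $a(C_j)\ge1/r$. Let $s^*=(z^*,a^*)$ attain $v_j$, so that $h_\beta(s^*)=0$. Write the optimal discounted policy from $s^*$ as $X_i=e_i^*(W_i,Y^{i-1})$, $Z_i=d_i^*(Y^i)$, and let $\mathbb P^*$ be its law. Put
$$R_n=\mathbb E^*\Big[\sum_{i>n}\tilde c_i\,\Big|\,W^{n+1},Y^n\Big].$$
The continuation is a policy started from $(Z_n,\delta_{W_{n+1}})$, and $h_\beta\ge0$. Hence $R_n\ge0$. Since $\mathbb E^*\sum_{i\le m}\tilde c_i+\mathbb E^*R_m=0$ and $\beta^m\ge1/2$, we get

$$\mathbb E^*R_m\le mr\bar c,\qquad\sum_{i\le m}\mathbb E^*\eta(X_i)\le2mr\bar c.\tag{21}$$

*Step 2: overlap after $m$ steps.* Let $M=16mr\bar c+1$. By (A1) and (A3), the set $\{\eta\le M\}$ has a finite subset $\mathsf X_0$ whose output laws form a $1/(8m)$-net for those of the whole set. The set $\mathsf X_0$ does not depend on $\beta$ or $s$. Let $\lambda_0$ be the average of $P_x$ over $\mathsf X_0$, and put $\kappa=1/(r|\mathsf X_0|^m)$.

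Let $P^*$ be the law of $(W_{m+1},Y^m)$ under $\mathbb P^*$. Let $\tilde P$ be its law when the reference inputs are rounded to $\mathsf X_0$. By (20), (21) and Markov's inequality, $\|\tilde P-P^*\|\le1/4$. Also $\tilde P=a^*Q^m\otimes q$ for a kernel with $q(\cdot|w)\le|\mathsf X_0|^m\lambda_0^{\otimes m}$.

With $a'=a(\cdot|C_j)$, put $\omega'=(a'Q^m\wedge a^*Q^m)\otimes q$. By (10) this measure has mass at least $3/4$, and it lies below $\tilde P$. Hence $\omega=\kappa(\omega'\wedge P^*)$ has mass at least $\kappa/2$, and

$$\omega\le\kappa P^*,\qquad\omega\le aQ^m\otimes\lambda_0^{\otimes m}.\tag{22}$$

*Step 3: a sequential test.* Choose $G\subset\mathsf Y$ with $P_{x_1}(G)-P_{x_0}(G)=4\delta>0$. For $i>m$, fix a Borel version $q_i(y^{i-1})\in[0,1]$ of $\mathbb P^*(Y_i\in G\mid Y^{i-1}=y^{i-1})$. Let $\chi_i=1$ if $q_i\le\frac12(P_{x_0}(G)+P_{x_1}(G))$, and $\chi_i=-1$ otherwise. Define
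$$\Delta_i=\chi_i\big(1_G(Y_i)-q_i\big),\qquad\tau=\inf\Big\{n>m:\sum_{m<i\le n}(\Delta_i-\delta)\ge u\Big\},\qquad u=\frac{\ln4}{2\delta}.$$
Under $\mathbb P^*$, the $\Delta_i$ are martingale differences in $[-1,1]$. By Hoeffding's lemma, $\exp\big(2\delta\sum(\Delta_i-\delta)\big)$ is a supermartingale. The maximal inequality gives $\mathbb P^*(\tau<\infty)\le1/4$.

*Step 4: a policy from $s$.* The decoder always uses $d_i^*$. The encoder first sends $m$ independent uniform symbols of $\mathsf X_0$, so that $(W_{m+1},Y^m)$ has law $aQ^m\otimes\lambda_0^{\otimes m}$. It then privately *accepts*, with probability equal to the density of $\omega$ with respect to that law. This is possible by (22). Call the acceptance event $A$.

On $A$ the encoder uses $e_i^*$ for all $i>m$. On $A^c$ it sends $x_1$ when $\chi_i=1$ and $x_0$ otherwise.

On $A$, the law of $(W_{m+1},W_{m+2},\dots;Y_1,Y_2,\dots)$ has density $\varphi=\frac{d\omega}{dP^*}(W_{m+1},Y^m)\le\kappa$ with respect to $\mathbb P^*$. So the policy has finite discounted cost, and
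$$\mathbb P(\tau=\infty)\ge\mathbb P(A)-\kappa\,\mathbb P^*(\tau<\infty)\ge\kappa/4 .$$
Moreover, by (21) and $R_n\ge0$,
$$\mathbb E\Big[1_A\sum_{m<i\le\tau}\tilde c_i\Big]=\mathbb E^*[\varphi R_m]-\mathbb E^*[\varphi R_\tau1\{\tau<\infty\}]\le mr\bar c .$$

On $A^c$, each $\Delta_i-\delta$ has conditional mean at least $\delta$, and the stopped sum never exceeds $u+1$. Optional stopping gives $\mathbb E[1_{A^c}(\tau-m)]\le(u+1)/\delta$. On this event $\tilde c_i\le\bar c$ for $i>m$.

Each of the first $m$ steps costs at most $\bar c+M$. So (12) yields
$$h_\beta(s)\le m(\bar c+M)+mr\bar c+\bar c\,\frac{u+1}\delta+\Big(1-\frac\kappa4\Big)H_\beta .$$
Take the supremum over $s$ and solve for $H_\beta$. The resulting bound does not depend on $\beta$. ∎

## Appendix D: Proof of Lemma VI.2

Define $\Phi$ on $L^1(\mu)$ by $(\Phi f)\mu=(f\mu)Q$. It is positive, preserves integrals and fixes $1$. Since $\mu$ is not rich, some power of $\Phi$ has finite rank. The later powers form a bounded set in a finite-dimensional space of operators. Their limit points form a nonempty compact semigroup, which contains an idempotent $\Pi$. Thus $\Phi^{n_k}\to\Pi=\Pi^2$ in norm for some $n_k\to\infty$.

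If $\Pi f=f$, then $\Pi|f|\ge|f|$, and equality holds because the integrals agree. So the range of $\Pi$ is a finite-dimensional vector lattice containing $1$. It is therefore spanned by the indicators of a partition $C_1,\dots,C_r$ into sets of positive measure. For $D\subset C_j$ we have $0\le\Pi1_D\le1_{C_j}$, whence
$$\Pi1_D=\frac{\mu(D)}{\mu(C_j)}1_{C_j}.$$

Since $\Phi$ commutes with $\Pi$, the kernel $Q$ acts on the laws $\mu_j=\mu(\cdot|C_j)$ by a stochastic matrix. Its $n_k$-th powers tend to the identity, so its determinant has modulus one. By Hadamard's inequality it is a permutation matrix. Thus $\mu_jQ=\mu_{\sigma(j)}$, and $Q(C_{\sigma(j)}|w)=1$ for almost every $w\in C_j$.

Choose $m=n_k$ so that $\Phi^m-\Pi$ has norm at most $1/8$. For every $D\subset C_j$ and every Borel $G$,
$$\Big|\int_D\big(Q^m(G|w)-\mu_j(G)\big)\,\mu(dw)\Big|\le\mu(D)/8 .$$
Letting $G$ run through a countable generating algebra gives $\|Q^m(\cdot|w)-\mu_j\|\le1/8$ for almost every $w\in C_j$.

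Let $N$ be a Borel null set containing all the exceptional points. The set $\{w:Q^n(N|w)=0\text{ for all }n\ge0\}$ is Borel, absorbing and of full measure, and (10) holds on it. ∎

## Appendix E: Proof of Lemma VI.3

Let $c_0=\sup\rho$ under (B1) and $c_0=0$ under (B2). Changing $z_0$ changes the cost of given maps $e_i(w^i,y^{i-1})$, $d_i(y^i)$ by at most $c_0$. By (5), there are $n$ and a policy with

$$(J_n+c_0)/n<g+1/k.\tag{23}$$

Fixing the seed, we may take this policy to be deterministic.

Under (B1), put $\mathsf Z_k=\mathsf Z$. Under (B2), project the decisions onto a closed ball $\mathsf Z_k$ centered at the origin that contains $z_0$ and the previous ball. By dominated convergence, (23) persists if the ball is large enough. In both cases the distortion on $\mathsf Z_k$ is bounded by a $\mu$-integrable function of $w$.

Next we round the inputs. For $M\ge\eta(x_0)$, cover $\{\eta\le M\}$ by finitely many compact sets, on each of which the laws $P_x$ have diameter at most $M^{-2}$. Round such an $x$ to a minimizer of $\eta$ on the first set containing it, and round all other inputs to $x_0$. Then $\eta(\operatorname{rd}(x))\le\min(\eta(x),M)$. The bound (20) is at most
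$$\Delta=nM^{-2}+\sum_{i\le n}\mathbb P(\eta(X_i)>M),$$
and $M\Delta\to0$ as $M\to\infty$, because each $\eta(X_i)$ is integrable.

The expected input cost rises by at most $nM\Delta$. The change in expected distortion tends to zero, by the integrable bound and because the law of $W^n$ is unchanged. So (23) holds for a policy with finitely many inputs. Let $\mathsf X_k$ consist of these inputs together with $x_0,x_1$.

Repeat this policy in consecutive blocks. Let $\ell_k(w)$ be $c_0$ plus its $\beta$-discounted cost given $W_1=w$. Then $\int\ell_k\,da$ bounds the restricted discounted value at every $(z,a)$. By stationarity,
$$(1-\beta)\int\ell_k\,d\mu\le(1-\beta)c_0+\frac{1-\beta}{1-\beta^n}(J_n+c_0).$$
By (23), this is below $g+1/k$ for some $\beta=\beta_k<1$.

Let a $\mu$-integrable $\psi_k(w)$ bound the one-step cost on $\mathsf X_k,\mathsf Z_k$. Put $\Psi_k=\sum_{j\ge0}\beta_k^jQ^j\psi_k$. This function is $\mu$-integrable, and it bounds the discounted cost of every restricted policy given $W_1=w$. Since $\Psi_k=\psi_k+\beta_kQ\Psi_k$, the last bound in (13) follows.

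For (14), write the optimal discounted policy from $(z,a)$ as maps of $(w_i,y^{i-1})$ and $y^i$. Replace only its first encoder by $f$. Given $W_1=w$, the cost is unchanged if $f(w)=\bar e^k(w,z,a)$, and is at most $\Psi_k(w)$ otherwise. So the new cost is at most the right side of (14). By Lemma IV.3, it is at least $\mathbb E[c_1+\beta_kF_k(S_1)]\ge I_{U_k}(z,\gamma)$. ∎

## Appendix F: Proof of Lemma VI.4

Enumerate $\mathcal G$ as $a_1,a_2,\dots$, with repetitions if necessary. Say that a set $U$ is rich for $a$ if $a|_U$ is rich.

Such a set has subsets of arbitrarily small $\mu$-measure that are rich for $a$. To see this, split it into finitely many singletons and finitely many sets of small measure. One piece is rich, and no singleton is.

Start with $U_1=\mathsf W$, and suppose that $U_l$ is rich for every $a_j$. Choose $R'\subset U_l$ with $\mu(R')\le\delta2^{-l}$ that is rich for $a_1,\dots,a_l$. For each $j\le l$, pick $l$ subsets $D\subset R'$ whose measures $(a_j|_D)Q^l$ are independent. Since $a_j\le\mu$, this independence survives the deletion of any set of sufficiently small $\mu$-measure.

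Taking a countable union of small rich sets, choose $U_{l+1}\subset U_l$ that is this small and is rich for every $a_j$. Put $R_l=R'\setminus U_{l+1}$. The sets $R_l$ are disjoint, and $\operatorname{rk}_l(a_j|_{R_l})\ge l$ for $j\le l$.

Every $a$ in the convex hull of $a_1,\dots,a_l$ satisfies $a_j\ll a$ for some $j\le l$. Hence $\operatorname{rk}_l(a|_{R_l})\ge l$. Sets that witness this for $a$ also do so for nearby points of the hull, which is compact. Take a finite subcover and a common refinement of the witnessing sets. This gives one finite partition of $R_l$ whose cells $D$ yield at least $l$ independent measures $(a|_D)Q^l$, for every $a$ in the hull. The corresponding measures $(a|_D)Q^m$ are then independent for all $m\le l$.

Let $D_1,D_2,\dots$ list the cells of all these partitions. Every nonzero element of $\operatorname{cone}\mathcal G$ is a positive multiple of a point that lies in these hulls for all large $l$. This proves the lemma. ∎
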